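# The de Almeida–Thouless line for large deviations of vertex cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large deviations cavity method predicts an explicit formula for the exponential rate of $\mathbb E e^{-y\tau}$, where $\tau$ is the vertex cover number of the random graph $G(N,\gamma/N)$. It also predicts a de Almeida–Thouless (AT) line on which this formula becomes unstable. We ask whether that line is the true phase boundary. For $0<|y|\le\ln 9$ we prove that it is. This gives the exact rate function of $\tau/N$, up to a sharp threshold, for $1.53\le\gamma\le9.36$. For $y\le-9$ and for $y\ge4$, the formula fails before the line is reached. Nor does the failure begin at the percolation threshold: the predicted rate function is correct on all of $(0,1/2)$ when $\gamma\le2/5$, but wrong near $1/2$ when $\gamma$ is slightly below 1.

## I. Introduction

The typical size of a minimum vertex cover of a sparse random graph has been studied extensively. For mean degree $\gamma\le e$, leaf removal [3,5] confirms the replica symmetric (RS) value [4]. A limiting density exists for every $\gamma$ [6], and on regular graphs of large degree it has been computed [7]. For broad classes of diluted models, typical values are now known to obey the Mézard–Parisi variational formula [8].

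Much less is known about atypical graphs. Montanari and Zecchina [2] derived an RS rate function with replicas. Rivoire [1] obtained it by the cavity method for several graph ensembles, and added a phase diagram for graphs weighted by $e^{-y\tau}$. Its boundary is an AT line, found by a local stability analysis. The line passes through $(\gamma,y)=(e,0)$ and approaches $\gamma=1$ as $y\to-\infty$. This led him to suggest that replica symmetry breaking among atypical graphs starts with the giant component.

Local stability need not locate a phase boundary. It does so for typical samples of the Sherrington–Kirkpatrick model [11,12], whose large deviations are studied in [10], but not for general mixed $p$-spin models [13]. The large deviation principle for local statistics of random graphs [9] does not decide the present case, because $\tau/N$ is not a function of those statistics. We know of no published proof of the predicted rate function.

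We show that the middle of Rivoire's line is an exact phase boundary and that its two ends are not. Interpolation supplies one inequality. The main work is the opposite inequality, whose proof depends on the sign of $y$. For $y<0$, we turn an optimal cover of any locally tree-like graph into an approximate solution of the cavity equations, and we count these solutions. For $y>0$, we plant a solution and show that it can be recovered locally. This reaches covers of density $0.626$, beyond the density $1/2$ at which bounds from matchings and the linear programming relaxation stop.

Section II recalls the prediction and states the results. Section III proves the RS formula. Section IV shows where it fails and completes the proofs.

## II. Vertex cover and large deviations

### A. The cavity prediction

Let $G$ have $N$ vertices, each edge being present independently with probability $p=\gamma/N$, and put $q=1-p$. The ground-state energy $\tau=\tau(G)$ is $N$ minus the size of a largest independent set. We write
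$$\phi_N(y)=\frac1N\ln\mathbb E\,e^{-y\tau},\qquad\theta=e^{-y},\qquad r=e^{y/2}.$$
The potential $\mathcal F$ of [1] corresponds to $-\phi_N$. Define $x>0$, which is $\gamma\eta$ in [1], and $\lambda$ by
$$\gamma=x+\theta x(e^x-1),\qquad\lambda=\theta x^2.\tag{1}$$
The predicted limit of $\phi_N$ is
$$\phi(y)=\ln[\theta+(1-\theta)e^{-x}]+\frac{(1-\theta)x^2}{2\gamma}=\ln\frac\gamma x-x+\frac{x^2-\lambda}{2\gamma}.\tag{2}$$
The first expression is stationary in $x$, so the predicted energy density and rate are
$$\epsilon(y)=-\phi'(y)=1-\frac{x+\lambda/2}{\gamma},\qquad L=-\phi(y)-y\epsilon(y).\tag{3}$$
The AT line is $\lambda=1$, that is, $x=r$. Its stable side is
$$\gamma\le\gamma_{\rm AT}(y):=r+\frac{e^r-1}{r}.$$
The function $\gamma_{\rm AT}$ increases from $1$ to $\infty$.

Where $\epsilon(y)$ is strictly decreasing, we regard $L$ as a function of $\epsilon$. Note that $x$ increases from $0$ to $\gamma$ with $y$, and that $\lambda=(\gamma-x)x/(e^x-1)$. On the AT line,
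$$1+\frac12\frac{d\lambda}{dx}=\frac{r+1}2\Big(\frac1r-\frac1{e^r-1}\Big)>0,$$
so $\epsilon'<0$ there. For $\gamma\le1$ we have $d\lambda/dx\ge-3/2$ everywhere, so $\epsilon$ is a decreasing bijection from $\mathbb R$ to $(0,1/2)$. In that case (2) and (3) give $L(\epsilon)\to(1-\ln\gamma)/2$ as $\epsilon\uparrow1/2$.

### B. Results

We write
$$\mathbb P_N(\epsilon)\asymp e^{-NL(\epsilon)}\tag{4}$$
if the upper and lower limits of $N^{-1}\ln\mathbb P(|\tau/N-\epsilon|<\delta)$ both tend to $-L(\epsilon)$ as $\delta\to0$.

**Theorem 1 (the middle of the line is exact).** *Let $\gamma>0$ and $0<|y|\le\ln9$. Then $\phi_N(y)\to\phi(y)$ if and only if $\gamma\le\gamma_{\rm AT}(y)$. The "only if" part holds for every $y\ne0$.*

Put $\gamma_-=\gamma_{\rm AT}(-\ln9)=1.520\ldots$ and $\gamma_+=\gamma_{\rm AT}(\ln9)=9.361\ldots$

**Theorem 2 (rate function).** *Let $\gamma_-\le\gamma\le\gamma_+$. Define $y_c$ by $\gamma_{\rm AT}(y_c)=\gamma$, and let $\epsilon_c=\epsilon(y_c)$. Then (4) holds for all $\epsilon\in(0,\epsilon_c]$. It does not hold throughout any interval $(\epsilon_c,\epsilon_c+\delta)$.*

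**Theorem 3 (the ends of the line are not exact).** *If $y\le-9$ or $y\ge4$, then $\phi_N(y)\not\to\phi(y)$ for all $\gamma$ in a neighborhood of $\gamma_{\rm AT}(y)$. Moreover, for each $\gamma>0$, $\phi_N(y)\not\to\phi(y)$ for all sufficiently negative $y$.*

**Theorem 4 (below percolation).**

*(a) If $\gamma\le2/5$, then (4) holds for all $\epsilon\in(0,1/2)$, and $\tau/N$ satisfies no large deviation principle with a convex rate function.*

*(b) There is $\gamma_1<1$ such that, for each $\gamma\in(\gamma_1,1]$, (4) fails for all $\epsilon<1/2$ close enough to $1/2$. The true probability is exponentially larger than predicted.*

## III. The replica symmetric phase

### A. Interpolation

The following is a version of the bounds of [14] for exponential moments at zero temperature.

**Lemma 1.** *Let $y\ne0$, $\mu>\max(y,0)$, $s=y/\mu$ and $\kappa=1-e^{-\mu}$. Let $\nu$ be a measure on $[0,1]$ of mass at most $\gamma$, and let $\{\pi_i\}$ be a Poisson process of intensity $\nu$. Then $\limsup\phi_N(y)/y\le\mathcal B(\nu)/y$, where*
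$$\mathcal B(\nu)=\ln\mathbb E\Big(1-\kappa+\kappa\prod_i(1-\pi_i)\Big)^s-\frac1{2\gamma}\iint\big[(1-\kappa\pi\pi')^s-1\big]\,d\nu\,d\nu.$$

*Proof.* Add mass at $0$ so that $\nu$ has mass $\gamma$. Let $\{\xi_\alpha\}$ be a Poisson process of intensity $e^{\mu\xi}d\xi$ on $\mathbb R$. Since $y<\mu$, the constant $K=\mathbb Ee^{-y\min\xi_\alpha}$ is finite. A *field* is obtained by drawing $\pi$ from $\nu/\gamma$ and then independent Bernoulli$(\pi)$ variables $h^\alpha$.

For $\sigma\in\{0,1\}^N$ and $t\in[0,1]$, start from the energy $\xi_\alpha+\sum_i(1-\sigma_i)$. Add Poisson numbers of terms $\sigma_i\sigma_j$, $\sigma_ih^\alpha$ and $h^\alpha\tilde h^\alpha$, with respective means $t\gamma N/2$, $(1-t)\gamma N$ and $t\gamma N/2$. Every term uses fresh uniform indices and fresh fields. Let $M_t$ be the minimum over $(\alpha,\sigma)$.

For $0\le u<1$, let $\Omega_u$ be the finite set of pairs $(\alpha,\sigma)$ of energy at most $M_t+u$. A new term raises the minimum by more than $u$ exactly when it equals 1 throughout $\Omega_u$. Let $a_u$ and $b_u$ be the conditional probabilities that a uniform spin and a fresh field, respectively, equal 1 throughout $\Omega_u$. Differentiating the Poisson weights gives
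$$\frac d{dt}\mathbb Ee^{-yM_t}=-y\,\frac{\gamma N}2\,\mathbb E\Big[e^{-yM_t}\int_0^1e^{-yu}(a_u-b_u)^2du\Big].$$
Hence $y^{-1}\ln\mathbb Ee^{-yM_t}$ is nonincreasing.

For bounded i.i.d. $X_\alpha$, the process $\{\xi_\alpha+X_\alpha\}$ has the law of $\{\xi_\alpha-\mu^{-1}\ln\mathbb Ee^{-\mu X}\}$. Applying this conditionally on the indices and the $\pi$'s yields
$$\mathbb Ee^{-yM_0}=K\Big[\mathbb E\big(1-\kappa+\kappa\textstyle\prod_i(1-\pi_i)\big)^s\Big]^N,$$
$$\mathbb Ee^{-yM_1}=K\,\mathbb Ee^{-y\tau'}\exp\Big(\frac N{2\gamma}\iint[(1-\kappa\pi\pi')^s-1]\,d\nu\,d\nu\Big).$$
Here $\tau'$ is the cover number of the multigraph formed by the terms $\sigma_i\sigma_j$. Deleting its loops, merging parallel edges, and adding each edge independently with a probability $O(N^{-2})$ produces $G$. These operations change $\ln\mathbb Ee^{-y\tau'}$ by $O(1)$. ∎

Since $\mathcal B(x\delta_1)=\phi(y)$, we obtain
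$$\limsup\phi_N\le\phi\quad(y>0),\qquad\liminf\phi_N\ge\phi\quad(y<0).\tag{5}$$

### B. Graphs emptied by leaf removal

Consider a graph on a disjoint union $C\cup K$. Call $C$ *peelable* if it can be exhausted by repeatedly deleting a leaf and its neighbor, both in $C$. Each deletion lowers $\tau$ by one. Let $P_{m,n}$ be the probability that $C$ is peelable when $|C|=2m$, $|K|=n$ and the edge probability is $p$. Define $b_m=b_m(n,p)$ by
$$P_{m,n}=(2m)!\,p^{2m}q^{m(m-1)+mn}\,b_m.\tag{6}$$
For $0\le t\le1/e$, let $T(t)\in[0,1]$ solve $Te^{-T}=t$. Put $V=T-T^2/2$, so that $V'=T/t=e^T$.

**Lemma 2.** *If $p\to0$ and $pn\to\sigma$, then for $0\le t\le1/e$,*
$$p\ln\sum_mb_mt^m\to V(t)-\tfrac12V(te^{-\sigma}).$$

The proof adapts the inclusion–exclusion used to count acyclic digraphs [15]. Closely related formulas for 2-SAT appear in [16].

*Proof.* The pairs of a peeling form a perfect matching of $C$. Deleting any leaf of $C$ with its neighbor therefore preserves peelability.

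For peelable $C$, sum $(-1)^k$ over all sets of $k\ge0$ pairwise nonadjacent leaves in $C$. An isolated edge contributes a factor $1-2$, and any other leaf a factor $1-1$. The sum thus vanishes unless $C$ consists of isolated edges, in which case it is $(-1)^m$. Taking expectations,
$$\sum_k\frac{(-1)^k(2m)!}{k!\,(2m-2k)!}\,p^kq^{k(2m-2k+n)+3\binom k2}P_{m-k,n}=\frac{(-1)^m(2m)!}{2^mm!}\,p^mq^{4\binom m2+2mn}.$$
With $f_q(z)=\sum_k(-z)^kq^{\binom k2}/k!$, this reads
$$\sum_mb_mt^m=\frac{f_{q^2}(q^nt/2p)}{f_q(t/p)}.\tag{7}$$

Put $g(t)=f_q(t/p)$ and $H(t)=g(qt)/g(t)$. Before the first positive zero of $g$,
$$p(\ln g)'=-H,\qquad\ln H(t)=\frac1p\int_{qt}^tH.$$
The running maximum $H^*$ of $H$ therefore satisfies $H^*\le e^{tH^*}$. For $t<1/e$ this excludes the value $e$. By continuity $H^*<e$, and then $H^*\le e^{T(t)}$. In particular, $g$ has no zero on $[0,1/e]$.

Conversely, let $h_0=1$ and $h_{j+1}(t)=e^{th_j(t)}$, so that $h_j\uparrow e^T$. Induction gives $H(t)\ge h_j(q^jt)$. Thus $H\to e^T$ boundedly, and $p\ln g\to-V$ uniformly on $[0,1/e]$.

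Apply this to both functions in (7). The series converges on $[0,1/e]$ by Pringsheim's theorem, because $b_m\ge0$. ∎

If $2mp\to c$, it follows that
$$\limsup p\ln P_{m,0}\le W(c):=\begin{cases}\frac c2(\ln c-1),&c\le1,\\[2pt] c\ln c-\frac c2-\frac{c^2-1}4,&c\ge1.\end{cases}\tag{8}$$
The first line comes from the expected number of perfect matchings. The second comes from (6) and Lemma 2 at $t=1/e$. The function $W$ is continuously differentiable on $(0,\infty)$.

### C. Whitening an optimal cover

On the simplex $d+a+c=\gamma$, with $d,a,c\ge0$ and $0\ln0=0$, define the upper semicontinuous function
$$\begin{aligned}\Psi_y={}&\gamma\ln\gamma-d\ln d-a\ln a-c\ln c-\frac{d^2}2-dc\\&+a\ln[1-(1+d)e^{-d}]+W(c)-y\Big(a+\frac c2\Big).\end{aligned}$$

**Lemma 3.** *For every $y$ and every closed $F\subset[0,1]$,*
$$\limsup p\ln\mathbb E[e^{-y\tau};\,\tau/N\in F]\le\max\{\Psi_y:(a+c/2)/\gamma\in F\}.$$

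We use the coarsening, or whitening, of independent sets from [7]. Stopping it after a bounded number of rounds makes it apply to every locally tree-like graph.

*Proof.* Fix an integer $J$. Call a vertex *bad* if its ball of radius $2J$ contains a cycle. We first show that, for every $K$, the probability of having more than $N/J$ bad vertices is eventually below $e^{-KN}$.

The probability of finding $k$ disjoint cycles of length at most $4J+1$ is at most $O(1)^k/k!$. So, up to a superexponentially small probability, a maximal disjoint family of them covers an arbitrarily small fraction of the vertices. Every bad vertex is within distance $2J$ of this family. The probability that some set of at most $\delta'N$ vertices has $\delta N$ outside neighbors is at most $4^N(\gamma\delta')^{\delta N}$. Applying this bound $2J$ times, with $\delta'\ll\delta$ each time, proves the claim. We discard the exceptional graphs.

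Let $I=D_0$ be a maximum independent set. Given $D_j$, let $B_j$ be the set of vertices outside $I$ with exactly one neighbor in $D_j$. For each $u\in D_j$ that has a neighbor in $B_j$, choose one such neighbor $w(u)$. Remove all these $u$ to obtain $D_{j+1}$. The sets $B_j$ are disjoint, so $w$ is injective and $|B_j|\le N/J$ for some $j\le J$.

Fix this $j$ and partition the vertices as follows:

- $D=D_j$;
- $C$ consists of the pairs $u,w(u)$ with $u\in I\setminus D$;
- $A$ consists of the vertices with at least two neighbors in $D$;
- $Y$ is the remainder.

Then $\tau=|A|+|C|/2+|Y|$, and there is no edge from $D$ to $D\cup C$. Also $G[C]$ is peelable. Indeed, $w(u)$ has no neighbor in $I$ other than $u$ and vertices removed in earlier rounds, so the pairs can be deleted in reverse order.

We claim that every $v\in Y\setminus B_j$ is bad. Such a vertex has no neighbor in $D$. Let $S$ be the smallest set that contains $v$ and contains $w(u)$ whenever $u\in I$ is adjacent to $S$. Then $S$ has exactly $|S|-1$ neighbors in $I$. Each member of $S$ is reached by an even walk $v,u_1,w(u_1),u_2,w(u_2),\ldots$ along which the removal rounds strictly decrease. This walk has length at most $2J$. If the ball around $v$ were a tree, $S$ would be independent. Exchanging $S$ for its neighbors in $I$ would then enlarge $I$, which is impossible. Hence $|Y|\le2N/J$.

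Now take a union bound over partitions. The conditions on $D$, on $A$ and on $G[C]$ involve disjoint sets of edges. Their joint probability is
$$q^{\binom{|D|}2+|D||C|}\;\mathbb P\big(\mathrm{Bin}(|D|,p)\ge2\big)^{|A|}\;P_{|C|/2,\,0}.$$
Set $(d,a,c)=p(|D|,|A|,|C|)$, apply Stirling's formula and (8), and let $J\to\infty$. ∎

### D. Saddle points

At a boundary point where $\Psi_y$ is finite, move a mass $\delta$ into a vanishing coordinate, choosing $d$ if $d=0$. This gains at least $\frac12\delta\ln(1/\delta)-O(\delta)$. Every maximizer is therefore an interior stationary point.

In terms of $X=d/r$ and $Z=ra/(e^d-1-d)$, stationarity reads
$$\ln Z=\ln c-W'(c)=\ln X+c-XZ.$$
The first equality gives $c=Z^2$ when $c\le1$, and $c=1+2\ln Z$ when $c>1$. The second leaves three possibilities.

(i) $c\le1$ and $X=Z$. Then $d=x$, $c=\lambda$, $a+c/2=\gamma\epsilon(y)$, and substitution gives $\Psi_y=\gamma\phi(y)$.

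(ii) $c>1$. Then $XZ-\ln(XZ)=1$, so $XZ=1$.

(iii) $c<1$ and, for some $v>0$,
$$X=Ze^{2v},\qquad c=Z^2=\frac{2v}{e^{2v}-1},\qquad XZ=\frac{2v}{1-e^{-2v}}.$$

**Lemma 4.** *If $-\ln9\le y\le0$ and $\gamma\le\gamma_{\rm AT}(y)$, then (i) is the unique maximizer of $\Psi_y$.*

*Proof.* We have $1/3\le r\le1$. In case (ii), $d=r/Z<r$ and
$$\gamma=d+2\ln(r/d)+(e^d-1)/d.$$
The derivative of the right side in $d$ is $(d-1)(e^d+d-1)/d^2<0$, and its value at $d=r$ is $\gamma_{\rm AT}$. Hence $\gamma>\gamma_{\rm AT}$.

In case (iii), $Z^2>1-v$ and $XZ>1+v$. Also $X^2=e^{2v}XZ>(1+3v/2)^2$. Thus $ZX^j>1+(3j-1)v/2$ for $j\ge2$, and
$$\gamma=Z^2+rX+\sum_{j\ge2}\frac{r^{j-1}}{j!}ZX^j>\gamma_{\rm AT}+v\,\frac{(3r-1)(e^r+r-1)}{2r}\ge\gamma_{\rm AT}.$$
Both cases are excluded. ∎

Lemmas 3 and 4, with (5), prove that $\phi_N\to\phi$ in this range.

### E. Planted graphs

Define
$$k(y)=\begin{cases}e^{y/2},&y\le\ln9,\\3+y-\ln9,&y\ge\ln9.\end{cases}$$
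Then $k\le r$. By (1), the condition $x<k$ is equivalent to
$$\gamma<\Gamma(y):=k+\theta k(e^k-1).$$
For $y\le\ln9$ we have $\Gamma=\gamma_{\rm AT}$. For larger $y$ we have $\Gamma=k+\frac{e^3}9k(1-e^{-k})$. So $\Gamma$ is strictly increasing.

**Lemma 5.** *Let $R=e^y$ and $\Lambda(u)=u\ln(1+R/u)/\ln(1+u)$. If $0<u\le U$, then $\Lambda(U)\le(R/k^2)\Lambda(u)$.*

*Proof.* Since $\Lambda(U)\Lambda(R/U)=R$, it suffices to show that
$$\Pi:=\sqrt{\Lambda(u)\Lambda(v)}\ge k\qquad\text{whenever }uv\le R.$$
Put $\chi(u)=u/[(1+u)\ln(1+u)]$. The inequality $\ln(1+u)\le u/\sqrt{1+u}$ gives $\chi(u)\ge(1+u)^{-1/2}$. Moreover,
$$\frac{\partial\ln\Lambda}{\partial\ln u}=1-\chi(u)-\chi(R/u),\qquad\frac{\partial\ln\Lambda}{\partial y}=\chi(R/u).$$

Let $\alpha=(1+u)^{-1/2}$ and $\beta=(1+R/u)^{-1/2}$. If $\alpha+\beta<1$, then
$$R=\frac{(1-\alpha^2)(1-\beta^2)}{\alpha^2\beta^2}>\frac{(1+\alpha)(1+\beta)}{\alpha\beta}>9.$$
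So for $R\le9$ the function $\Lambda$ is nonincreasing, and $\Pi^2\ge\Lambda(u)\Lambda(R/u)=R=k^2$.

For $R>9$, fix $u,v$ and increase $R$ from $R_0=\max(9,uv)$. At $R_0$ we have $\Pi\ge\sqrt{R_0}\ge k\ge3$. It remains to check that
$$\partial_y\Pi=\tfrac12\Pi\,[\chi(R/u)+\chi(R/v)]\ge1.$$
If $\max(u,v)\ge R$, this derivative is at least $3/(2\sqrt2)>1$. Otherwise
$$\Lambda(u)\chi(R/u)\ge\frac{\sqrt{1+u}}{1+u/R}\ge1,$$
and likewise for $v$. The arithmetic–geometric mean inequality finishes the proof. ∎

Consider now a two-type branching process. Every vertex has Poisson$(\gamma-x)$ children of type 0. A vertex of type 0 also has children of type 1, whose number is Poisson$(x)$ conditioned to be positive. The types are the cavity fields of [1]. Let $Q_i$ be the law of the rooted tree, *with its types erased*, when the root has type $i$. The next lemma is an analogue of endogeny [18] for this tree.

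**Lemma 6.** *If $x<k(y)$, then $Q_0$ and $Q_1$ are mutually singular.*

*Proof.* Put $\nu_0=(\gamma-x)Q_0$ and $\nu_1=xQ_1$. Let $\ell$ be the density, with respect to $\nu_0$, of the absolutely continuous part of $\nu_1$. We show that $\ell=0$.

Identify a tree with the multiset of subtrees at the children of its root. Then $Q_1$ is the Poisson process of intensity $\nu_0$. The mixture $e^{-x}Q_1+(1-e^{-x})Q_0$ is the Poisson process of intensity $\nu_0+\nu_1$. Its absolutely continuous part with respect to $Q_1$ has density $e^{-x}(1+U)$, where
$$1+U=\prod_i(1+\ell_i)$$
and the $\ell_i$ are the values of $\ell$ on the subtrees.

By (1), the absolutely continuous part of $\nu_0$ with respect to $\nu_1$ therefore has density $U/R$. On the part where the two measures are equivalent, $\ell=R/U$. Hence, for $F\ge0$ with $F(0)=0$,
$$\int F(\ell)\,d\nu_0=\frac xR\,\mathbb E_{Q_1}[UF(R/U);\,U>0].\tag{9}$$

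Take $F_1(u)=\ln(1+u)$ and $F_2(u)=u\ln(1+R/u)$. The integrals $m_j=\int F_j(\ell)\,d\nu_0$ are finite, since $F_1(u)\le u$ and $F_2\le R$. We have $F_1(U)=\sum_iF_1(\ell_i)$. Since $\ell_i\le U$, Lemma 5 gives
$$F_2(U)=\Lambda(U)\sum_iF_1(\ell_i)\le\frac R{k^2}\sum_iF_2(\ell_i).$$
By (9) and the formula for the mean of a Poisson sum,
$$m_2=x\,\mathbb E_{Q_1}F_1(U)=xm_1,\qquad m_1=\frac xR\,\mathbb E_{Q_1}F_2(U)\le\frac x{k^2}\,m_2.$$
As $x<k$, this forces $m_1=0$. ∎

A *configuration* $\zeta$ is a partition $(D,A,C)$ of the vertices together with a perfect matching $M$ of $C$. We fix the sizes $|D|=x/p+O(1)$ and $|C|=\lambda/p+O(1)$. A graph is *compatible* with $\zeta$ if it contains $M$, has no edge from $D$ to $D\cup C$, and gives each vertex of $A$ at least two neighbors in $D$.

The planted law $\mathbb Q$, in the sense of [17], draws $\zeta$ uniformly and then draws $G$ conditioned on compatibility.

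**Lemma 7.** *Let $y\in\mathbb R$ and $x<k(y)$, and let $L$ be given by (3). Then $\mathbb Q(\tau\le N\epsilon(y)+O(1))\to1$. Any sets of graphs $\mathcal E_N$ with $\mathbb Q(\mathcal E_N)\to1$ satisfy $\mathbb P(\mathcal E_N)\ge e^{-NL-o(N)}$.*

*Proof.* Choosing one end of each edge of $M$ so that the chosen set is independent is a 2-SAT problem. Each possible clause is present independently with probability $p$, so the number of clauses per variable tends to $\lambda<1$. Such a formula is satisfiable with probability tending to one [19]. Adding $D$ to the chosen set gives $\tau\le|A|+|C|/2$, which is the first claim.

Let $\mathcal N(G)$ count the configurations compatible with $G$. The computation in Lemma 3, with the expected number of perfect matchings in place of $P_{m,0}$, and case (i) give $\mathbb E\mathcal N=e^{-NL+o(N)}$. The planted graph has density $\mathcal N/\mathbb E\mathcal N$ with respect to $\mathbb P$. By Markov's inequality, the second claim will follow from $\mathbb E_{\mathbb Q}\ln\mathcal N=o(N)$. Given $G$, the configuration is uniform among the compatible ones, so this expectation is the conditional entropy $H(\zeta\mid G)$.

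Explore $G$ from a uniform vertex. Give a newly reached vertex type 1 if it lies in $D$ or is reached along $M$, and type 0 otherwise. In the Poisson limit:

- A vertex of $A\cup C$ has Poisson$(\gamma-x)$ children in $A\cup C$ along edges outside $M$. Each lies in $C$ or $A$ in the ratio $x:(e^x-1-x)$. In the first case it has one child of type 1. In the second it has a Poisson$(x)$ number conditioned to be at least two. The mixture is Poisson$(x)$ conditioned to be positive.
- A vertex of $D$ has a Poisson number of children in $A$, with mean $\theta x(e^x-1)=\gamma-x$. Each has a Poisson$(x)$ number of further neighbors in $D$, conditioned to be positive.

Thus the subtrees at the neighbors of the root converge locally to the branching process above. The root lies in $D$, $C$ or $A$ according as it has zero, one or more children of type 1. If it has exactly one, that child is its partner in $M$.

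By Lemma 6, for every $\delta>0$ a rule of bounded radius recovers the class and partner of the root with error probability at most $\delta$, for large $N$. Given $G$, these data take at most $\deg+2$ values, and the mean degree is bounded. Fano's inequality and Cauchy–Schwarz bound their conditional entropy by $O(\sqrt\delta)$. Summing over vertices gives $H(\zeta\mid G)=o(N)$. ∎

For $y>0$ and $\gamma<\Gamma(y)$, Lemma 7 gives $\liminf\phi_N\ge-y\epsilon(y)-L=\phi$. The functions $\phi_N$ are 1-Lipschitz in $y$, so the bound extends to $\gamma=\Gamma(y)$. Together with (5) and Sec. III D, this proves
$$\phi_N(y)\to\phi(y)\qquad\text{whenever }y\ge-\ln9\text{ and }\gamma\le\Gamma(y).\tag{10}$$

## IV. Replica symmetry breaking

### A. Beyond the AT line

We perturb the measure $x\delta_1$ in Lemma 1. Put $\omega=e^{-\mu/2}$, so that $\omega^s=1/r$, and let $\beta=1/(1+r)$. For small $\rho>0$, take
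$$\nu_\rho=[x-(1-\beta)\rho]\,\delta_1+\rho\,\delta_{1/(1+\omega)}.$$
Define
$$\Delta_2=\Big(\frac2{1+\omega}\Big)^s-\frac2{1+\omega^s},$$
$$\Delta_3=\Big(\frac{1+3\omega}{(1+\omega)^2}\Big)^s-\frac3{1+r}\Big(\frac2{1+\omega}\Big)^s+\frac{r(3-r)}{(1+r)^2}.$$

The expectation in $\mathcal B(\nu_\rho)$ is $\theta+e^{-x-\beta\rho}\sum_jg_j\rho^j/j!$, where
$$g_j=\Big[\omega^2+(1-\omega^2)\Big(\frac\omega{1+\omega}\Big)^j\Big]^s-\theta.$$
Direct substitution gives
$$g_0=1-\theta,\quad g_1=\beta g_0,\quad g_2-\beta^2g_0=\theta\Delta_2,\quad g_3-3\beta g_2+2\beta^3g_0=\theta\Delta_3.$$
The double integral in $\mathcal B(\nu_\rho)$ equals $(\theta-1)x^2+\rho^2\Delta_2/r$. Using $\theta+(1-\theta)e^{-x}=\gamma e^{-x}/x$, we obtain
$$\mathcal B(\nu_\rho)=\phi(y)+\frac\theta\gamma\Big[\frac{(x-r)\Delta_2}2\rho^2+\frac{x\Delta_3}6\rho^3\Big]+O(\rho^4).\tag{11}$$

*Proof of Theorem 1.* The "if" part is (10). The function $u^s$ is strictly concave for $0<s<1$ and strictly convex for $s<0$, so $\Delta_2/y<0$. If $\gamma>\gamma_{\rm AT}(y)$, then $x>r$. Lemma 1 and (11) then give
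$$\limsup\phi_N(y)/y<\phi(y)/y.\tag{12}$$
This proves the "only if" part for every $y\ne0$. ∎

*Proof of Theorem 2.* By (10), $\phi_N\to\phi$ on $[y_c,\infty)$. There $\phi$ is convex, analytic and not affine, so $\epsilon(y)$ decreases strictly from $\epsilon_c$ to 0. For $y>y_c$, Chernoff's bound shows that $\tau/N$ concentrates at $\epsilon(y)$ under the law tilted by $e^{-y\tau}$. Undoing the tilt gives (4) for $\epsilon<\epsilon_c$.

At $\epsilon_c$, the lower bound follows by continuity of $L$. The upper bound follows by taking $y=y_c$ in
$$\mathbb P(|\tau/N-\epsilon|<\delta)\le e^{N[\phi_N(y)+y\epsilon+|y|\delta]}.\tag{13}$$

If $y_c>0$, then (12) and (13) refute (4) at $\epsilon(y)$ for every $y$ slightly below $y_c$.

If $y_c\le0$, suppose that (4) holds on $[\epsilon_c-\delta,\epsilon_c+\delta]$ for some small $\delta$. Since $\phi$ is convex near $y_c$, this interval contributes at most $e^{N\phi(y)+o(N)}$ to $\mathbb Ee^{-y\tau}$ for $y$ near $y_c$. By Lemmas 3 and 4, its complement contributes exponentially less than $e^{N\phi(y)}$ at $y=y_c$, and hence also for nearby $y$. This contradicts (12) for $y$ slightly below $y_c$. ∎

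### B. Large tilts

*Proof of Theorem 3.* Let $y\le-9$ and $\gamma=\gamma_{\rm AT}(y)$. The quadratic term in (11) vanishes. Choose $\omega=1/2$, so that $s<-6.4$ and $(6/5)^{|s|}>3$. Then
$$\Delta_3>(10/9)^s-3(4/3)^s>0.$$
Hence $\liminf\phi_N\ge\mathcal B(\nu_\rho)>\phi$ for a small $\rho$. With $\nu_\rho$ held fixed, the strict inequality persists for nearby $\gamma$.

Let $y\ge4$. Equations (2) and (3) give
$$\gamma L=-\gamma\ln[1+(e^y-1)e^{-x}]-\frac{x^2-\lambda}2+y\Big(x+\frac\lambda2\Big).$$
Since $\ln(1+u)\ge u/(1+u)$, the first term is at most $-(1-\theta)x$. On the AT line, therefore,
$$\gamma L\le(2r+1)\ln r-r+\frac1r-\frac{r^2-1}2.$$
The right side is below $-2$ at $r=e^2$ and decreases thereafter. So $(\phi/y)'=L/y^2<0$ for all $\gamma$ near $\gamma_{\rm AT}(y)$. But $\phi_N(y)/y$ is nondecreasing, by Hölder's inequality. For $y'$ slightly above $y$, (5) gives
$$\limsup\phi_N(y)/y\le\phi(y')/y'<\phi(y)/y.$$

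Finally, fix any $\gamma$. For large $\gamma'$, a first moment bound shows that $G(N,\gamma'/N)$ has $\tau\ge3N/4$ with probability tending to one. It also has at most $\gamma'N$ edges with probability tending to one. Comparing the two laws gives
$$\mathbb P(\tau\ge3N/4)\ge\tfrac12(\gamma/\gamma')^{\gamma'N}.\tag{14}$$
Thus $\liminf\phi_N(y)\ge3|y|/4-O(1)$ as $y\to-\infty$, whereas (2) gives $\phi(y)=|y|/2+O(1)$. ∎

In particular, the density $1/2$, taken in [1] as the largest attainable one, can be exceeded at finite exponential cost.

### C. Below the percolation threshold

*Proof of Theorem 4(a).* Fix $\epsilon\in(0,1/2)$ and maximize $\Psi_0$ on the segment $a+c/2=\gamma\epsilon$. On this segment $d>a$. The inward derivative is $+\infty$ at both ends, so a maximizer is a stationary point of $\Psi_y$ for some multiplier $y$.

Since $c<2/5$, case (ii) is impossible. Case (iii) would force $2v>1.6$ and hence $XZ>2$, whereas
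$$XZ=\frac{ad}{e^d-1-d}<2.$$
So the maximizer is (i), and Lemma 3 gives the upper bound in (4).

For the lower bound, choose $y$ with $\epsilon(y)=\epsilon$. Here $x<1$ and $\lambda<1$, so Lemma 7 applies. It remains to show that $\tau\ge\epsilon N-o(N)$ with $\mathbb Q$-probability tending to one.

In the bipartite graph between $A$ and $D$, repeatedly match a leaf in $D$ to its neighbor and delete both. Run this rule toward the root in the limiting tree. The probability $\rho_j$ that a vertex of $D$ still has a child after $j$ rounds satisfies
$$\rho_0=1,\qquad\rho_{j+1}=1-\exp[-\theta x(e^{x\rho_j}-1)].$$
For $0<\rho\le1$,
$$\theta x(e^{x\rho}-1)\le\lambda(e^\rho-1)<-\ln(1-\rho).$$
Hence $\rho_j\to0$, and all but $o(N)$ vertices of $A$ are matched. Adding $M$ gives a matching of size $\epsilon N-o(N)$, which proves (4).

Finally, $L'(\epsilon)=-y\to\infty$ as $\epsilon\uparrow1/2$. A convex rate function would therefore be infinite beyond $1/2$, contrary to (14). ∎

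*Proof of Theorem 4(b).* We build graphs with a small core whose cover number exceeds half its size. The surplus allows some other vertices to be isolated, and the entropy of choosing them outweighs the cost of the core.

Take first $\gamma=1$, and fix a small $\xi>0$. Let $h\sim\xi^3N$ and $n\sim\sigma N$, with $\sigma=\xi^2$ and $n$ even. The constants in $O(\cdot)$ below do not depend on $\xi$.

*The core.* There are $(2h)!\,h^he^{O(h)}$ labelled cubic graphs on $2h$ vertices [20]. The independence ratio of a uniformly chosen one converges in probability to a constant $\alpha_3<1/2$ [6,21]. Take the cubic graphs whose ratio is $\alpha_3+o(1)$, and insert an even number of vertices into each edge so as to reach $n$ vertices. On a given $n$-set $K$ this produces
$$n!\,h^h\binom{n/2+2h-1}{3h-1}e^{O(h)}=n!\,N^he^{O(h)}$$
graphs, each with $n+h$ edges. Inserting two vertices into an edge raises $\tau$ by one. So each has cover number $n/2+(1-2\alpha_3)h+o(N)$.

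*The peelable part.* Put $\iota_0=2(1-2\alpha_3)\xi^3$, take $\iota\in[\iota_0,2\iota_0]$, and let $c=1-\sigma-\iota$. By continuity there is $t\in(0,1/e)$ with
$$2T(t)-T(te^{-\sigma})=c.$$
By Lemma 2 and Chernoff's bound, the weights $b_mt^m$ concentrate at $2m/N=c$. Hence some $m=cN/2+o(N)$ satisfies
$$N^{-1}\ln b_m\ge V(t)-\tfrac12V(te^{-\sigma})-\tfrac c2\ln t-o(1).$$
The function $T$ is Hölder continuous with exponent $1/2$, so
$$V(t)-V(te^{-\sigma})\ge\sigma T(te^{-\sigma})\ge\sigma c-O(\xi^3).$$
Also $V(t)-c\ln t\ge c+c^2/2-c\ln c$, the minimum being attained at $T=c$. Substituting into (6) gives
$$N^{-1}\ln P_{m,n}\ge\tfrac c2(\ln c-1)-O(\xi^3)\ge-\tfrac12-O(\xi^3).$$

*The whole graph.* Require $i=N-n-2m\sim\iota N$ vertices to be isolated, $G[K]$ to be one of the cores above, and the remaining $2m$ vertices to be peelable. Different choices give disjoint events, because the core left by leaf removal is unique [5]. Their total probability is at least
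$$\frac{N!}{i!\,n!\,(2m)!}\;n!\,N^h\,p^{n+h}\,P_{m,n}\,e^{-O(\xi^3N)}\ge\exp N\Big[-\frac12+\iota\ln\frac1\iota-O(\xi^3)\Big].$$
For $\xi$ small enough, this exceeds $e^{-N(1/2-\xi^3)}$. All these graphs have
$$\tau/N=\tfrac12-\tfrac12(\iota-\iota_0)+o(1).$$

Graphs with more than $2N$ edges have probability at most $e^{-N}$ and can be discarded. Passing to $\gamma\le1$ then multiplies the probability of each remaining graph by at least $\gamma^{2N}$. If $\gamma>\gamma_1:=e^{-\xi^3/2}$, the resulting cost is below $1/2$, uniformly for $\epsilon\in[\frac12-\frac{\iota_0}2,\frac12]$. The predicted cost tends to $(1-\ln\gamma)/2\ge1/2$ as $\epsilon\uparrow1/2$. ∎

## V. Conclusion

The stability analysis of [1] locates the end of the RS formula exactly for $0<|y|\le\ln9$, on both sides of the leaf-removal threshold $\gamma=e$. The proof also explains the stability parameter: $\lambda$ is the clause density of the 2-SAT problem carried by the matched vertices of a planted cavity solution. The limiting value $\gamma=1$ of the line is thus the 2-SAT threshold. It is not the onset of the failure of the RS prediction, either for the potential or for the rate function.

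The constants in Theorems 1–4 are not claimed to be optimal. We have not decided whether the line is exact for $-9<y<-\ln9$ or for $\ln9<y<4$. Nor have we found the connectivity, between $2/5$ and $1$, at which the rate function first departs from the prediction on $(0,1/2)$. Finally, replica symmetry breaking has meant here only that the RS formula is wrong; we have not described the phase that replaces it.
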